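# Lower bounds on the Petermann factor of chaotic cavities from the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-matrix theory predicts a large Petermann factor $K$ for a chaotic cavity with $N\gg1$ scattering channels. We prove that $K$ becomes large for the scalar wave equation in a single fixed cavity, without an ensemble average. Suppose the cavity has smooth reflecting walls that no trapped ray grazes. Then every scattering pole $\Omega-i\Gamma/2$, with $\Gamma$ bounded away from $0$ and $\infty$, obeys $K\ge\Omega^{\Gamma/\lambda-o(1)}$, where $\lambda$ bounds the Lyapunov exponents. For planar strictly convex scatterers that do not eclipse each other, this gives a power law for all high-frequency poles in any strip. For three sufficiently small spheres it gives $K\ge N^{1-\varepsilon}$, which exceeds the random-matrix value $\sqrt N$. We also treat a closed manifold with Anosov ray dynamics and a smooth non-constant loss. There the mean of $K$ over the modes with frequencies in $[\omega,2\omega]$ grows at least as a power of $\omega$, and the fraction of these modes with Petermann factor at most $K$ is $O(e^{-c\ln\omega/\ln^2K})$.

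## I. INTRODUCTION

Spontaneous emission broadens a laser line more strongly when the cavity modes are not orthogonal. The enhancement is the Petermann factor $K$ [1]. Schomerus, Frahm, Patra, and Beenakker [2] expressed it through the residue of the scattering matrix $S$ at the pole $z=\Omega-i\Gamma/2$ of the lasing mode,

$$K=\frac{\operatorname{tr}\,(\operatorname{Res}_zS)^\dagger(\operatorname{Res}_zS)}{\Gamma^2}=\frac{\|u\|^2\|v\|^2}{|\langle v,u\rangle|^2}.\tag{1.1}$$

Here $u$ and $v$ are the right and left eigenvectors of $\mathcal H=H-i\pi WW^\dagger$. Modeling $H$ by a random matrix, they found $\langle K\rangle\propto\sqrt N$ for $N\gg1$ channels. For a cavity of fixed shape in $d$ dimensions, $N\propto\Omega^{d-1}$.

The random-matrix theory has since advanced considerably. The distribution of $K$ is known for one channel [3] and for Gaussian non-Hermitian ensembles [4]; see Ref. [5] for a review. Its application to an actual cavity rests on an unproved hypothesis, which has been examined numerically [6].

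Rigorous work on chaotic wave equations has mostly concerned the positions of the poles [7–10] and the phase-space structure of the right eigenfunctions [11,12]. Closest to our problem are a lower bound on the resolvent in terms of Lyapunov exponents [13] and the calculation of the residues at a barrier top [14]. Neither bounds the residue of one pole among many overlapping resonances. We know of no earlier proof that the Petermann factors of a fixed chaotic cavity diverge.

We give such a proof here. The intensity of $u$ at a point of phase space is set by the past of the ray through that point, and the intensity of $v$ by its future. Following the rays for a time of order $\ln\Omega$ shows that $u$ and $v$ barely overlap. No knowledge of the spacing of the poles is needed. The transport law for the intensity comes from Refs. [11,12], and the use of exponential weights and large deviations from Refs. [9,10].

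The paper is organized as follows. Section II defines two types of cavity and reduces both problems to overlap estimates.

Section III treats smooth reflecting walls with transparent openings, assuming that no trapped ray grazes a wall. We prove $K\ge\Omega^{\Gamma/\lambda-o(1)}$ for *every* pole with $\Gamma$ in a fixed compact subinterval of $(0,\infty)$. For convex scatterers with a known resonance gap, this bounds the Petermann factor of the lasing mode.

Section IV treats a smooth distributed loss in a cavity without walls. We show that the ray formula for one-dimensional resonators [15] controls the distribution of $K$ from below, for any ray dynamics. For Anosov dynamics and non-constant loss, $K$ diverges for almost all modes and its mean grows at least as a power of $N$.

Section V discusses what remains open. Technical estimates are given in three appendices. Throughout, $c$ and $C$ are positive constants independent of the frequency, and the wave speed is 1.

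## II. RELATIONSHIP BETWEEN PETERMANN FACTOR AND OVERLAP

### A. Cavity with reflecting walls

Let $O\subset\mathbb R^d$, $d\ge2$, be a compact body, possibly disconnected, with smooth boundary and connected exterior. The field obeys $(\Delta+k^2)\Psi=0$ outside $O$ and vanishes on $\partial O$. An incoming pattern $g\in L^2(S^{d-1})$ determines the solution

$$\Psi(k)\sim r^{-(d-1)/2}\left[g\,e^{-ikr}+S(k)g\,e^{ikr}\right].$$

Both $\Psi$ and $S$ continue meromorphically to $\operatorname{Re}k>0$ [16]. For complex $k$, "incoming" and "outgoing" refer to the expansion in spherical Hankel functions. We define $K$ by the first expression in Eq. (1.1), and set $K=\infty$ at a pole of higher order.

A *resonant state* $\psi$ is an outgoing solution at $k=z$ that vanishes on $\partial O$. We denote its outgoing pattern by $f$. Its boundary function is $\mu=z^{-1}\partial_n\psi$, with $n$ the normal pointing out of $O$.

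**Lemma 1.** *At a first-order pole there are nonzero resonant states $\psi,\psi'$ such that*

$$\sqrt K\ \ge\ \frac{2\,\|f\|\,\|f'\|}{\Gamma\left|\oint_{\partial O}(x\cdot n)\,\mu\mu'\right|}.\tag{2.1}$$

*Proof.* The leading singular coefficient of $\Psi$ at $z$ is a resonant state, and a resonant state with zero pattern vanishes. Hence $\Psi$ has at most a first-order pole. Take any nonzero resonant state $\psi$, choose $g=\bar f/\|f\|$, and put $\psi'=\operatorname{Res}_z\Psi$. Then $f'=(\operatorname{Res}_zS)g$, so $\|f'\|\le\Gamma\sqrt K$.

Extend $\psi$ smoothly into $O$. For real $s\to1$, the function $\psi(sx)$ is outgoing at frequency $sz$. It solves the exterior equation up to a compactly supported error $O(|s-1|^\infty)$. Green's identity and the Wronskian of the Hankel functions give

$$\oint\psi(sx)\,\partial_n\Psi(sz)=-2iz\int fg+o(1).$$

On $\partial O$ we have $\psi(sx)=(s-1)(x\cdot n)\partial_n\psi+O((s-1)^2)$, while $\Psi(sz)=\psi'/[(s-1)z]+O(1)$. Therefore $\oint(x\cdot n)\mu\mu'=-2i\|f\|$. This shows that $\psi'\neq0$ and proves Eq. (2.1). ∎

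The dilation argument goes back to Rellich. On the normalization of resonant states see also Ref. [17].

### B. Cavity with distributed loss

Let $X$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge2$. The field obeys

$$\partial_t^2E+a(x)\,\partial_tE=\Delta E,$$

with a smooth loss rate $a\ge0$. The loss may be confined to an arbitrarily small patch. Put $P=\sqrt{-\Delta}$. The pair $(i\partial_tE\pm PE)/\sqrt2$, whose norm is the energy norm, evolves with

$$\mathcal H=\begin{pmatrix}P&0\\0&-P\end{pmatrix}-\frac{ia}{2}\begin{pmatrix}1&1\\1&1\end{pmatrix}.\tag{2.2}$$

This has the form $H-i\pi WW^\dagger$.

The modes are the eigenvalues $\Omega_j-i\Gamma_j/2$, counted with algebraic multiplicity. They satisfy $0\le\Gamma_j\le2\max a$. We choose right and left eigenvectors with $\|u_j\|=1$ and $\langle v_i,u_j\rangle=\delta_{ij}$, so that $K_j=\|v_j\|^2$. At a multiple eigenvalue any such choice is allowed, and modes left without a pair are assigned $K_j=\infty$.

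The following lemma counts modes even when their eigenvectors are far from orthogonal.

**Lemma 2.** *Suppose that $m$ biorthogonal pairs satisfy $u_j=\Phi u_j+Aw_j+e_j$, for bounded operators $\Phi,A$ and vectors $w_j,e_j$. Put*

$$\zeta=\max_i\|A^\dagger v_i\|\,\max_j\|w_j\|+\max_i\|v_i\|\,\max_j\|e_j\|.$$

*Then $(1-\zeta)\,m\le\operatorname{rank}\Phi$.*

*Proof.* Consider the $m\times m$ matrix

$$\delta_{ij}-\langle v_i,\Phi u_j\rangle=\langle A^\dagger v_i,w_j\rangle+\langle v_i,e_j\rangle .$$

It acts as the identity on a subspace of dimension at least $m-\operatorname{rank}\Phi$, so its trace norm is at least that number. The inequality $\|Y^\dagger Z\|_1\le\|Y\|_2\|Z\|_2$ bounds the same trace norm by $m\zeta$. ∎

## III. TRANSPARENT OPENINGS

### A. Lower bound for every pole

We consider the cavity of Sec. II A. A ray at the wall is a point $\rho=(x,\xi)\in T^*\partial O$ with $|\xi|=\sin\alpha\le1$, where $\alpha$ is the angle of incidence. Rays that touch the wall tangentially are continued in the generalized sense of Ref. [18].

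Let $\Lambda_+$ and $\Lambda_-$ be the compact sets of points lying on a ray that is bounded in the past and in the future, respectively. Time reversal $\xi\to-\xi$ exchanges them. The trapped set is $\Lambda=\Lambda_+\cap\Lambda_-$.

We assume that **$\Lambda$ is nonempty and contains no grazing point $|\xi|=1$.** The billiard map $\kappa$ and the flight time $\tau\ge\tau_{\min}>0$ are then smooth near $\Lambda$. Let $\tau_n$ be the duration of $n$ flights. Let $\lambda>0$ be any number such that $\|D\kappa^n\|\le Ce^{\lambda\tau_n}$ on $\Lambda$ for all $n\ge 1$.

**Theorem 1.** *Fix $0<\Gamma_1<\Gamma_2$ and $\varepsilon>0$. Every pole with $\Gamma_1\le\Gamma\le\Gamma_2$ and sufficiently large $\Omega$ satisfies*

$$K\ge\Omega^{\Gamma/\lambda-\varepsilon}.\tag{3.1}$$

Up to the $\varepsilon$, this says that $K\ge e^{\Gamma\tau_E}$, where $\tau_E=\lambda^{-1}\ln\Omega$ is the Ehrenfest time. The proof occupies the next two subsections.

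### B. Transport of the intensity

Put $h=1/\Omega$ and normalize a resonant state by $\|\mu\|=1$. All estimates are uniform over such states with $\Gamma_1\le\Gamma\le\Gamma_2$. We call a quantity *negligible* if it is $O(h^\infty)$.

Let $\nu$ be the Husimi measure of $\mu$ on $T^*\partial O$, divided by a weight. The weight equals $\cos\alpha$ near $\Lambda$ and is everywhere bounded above and below. The total mass of $\nu$ is $O(1)$. We use three facts.

**(a)** $\|f\|\ge c$.

**(b)** $\nu$ is negligible outside any fixed neighborhood of $\Lambda_+$.

**(c)** Microlocally near $\Lambda$ one has $\mu=B\mu+O(h^\infty)$. Here $B$ is an elliptic semiclassical Fourier integral operator associated with $\kappa$. The squared modulus of its principal symbol is $e^{\Gamma\tau}\cos(\alpha\circ\kappa)/\cos\alpha$.

Facts (a) and (b) are proved in Appendix A. Fact (c) is the standard geometrical-optics construction between two transversal reflections [19], which is local and does not use convexity. Its symbol says that the flux $|\mu|^2/\cos\alpha$ is multiplied by $|e^{iz\tau}|^2$ in one flight.

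Fix $\delta<1/2$ and a small open neighborhood $\mathcal U$ of $\Lambda$. Let $q$ be supported near $\overline{\mathcal U}$, with derivatives of order $j$ bounded by $C_jh^{-j\delta}$. Fact (c) and Egorov's theorem for this symbol class [20] give

$$\int q\,d\nu=\int\left(e^{\Gamma\tau}\,q\circ\kappa+h^{1-2\delta}q_1\right)d\nu+O(h^\infty).$$

The function $q_1$ is bounded. It vanishes outside $\kappa^{-1}(\operatorname{supp}q)$, because every term of the expansion is a differential operator applied to $q\circ\kappa$. There is an analogous identity for $B^{-1}$.

For a Borel set $Z\subset\mathcal U$, let $Z^+$ be its open $h^\delta$-neighborhood. Mollification provides an admissible $q$ with $1_Z\le q\le1_{Z^+}$. Uniformly in $Z$ we obtain

$$\nu(Z)\le C\,\nu(\kappa^{-1}Z^+)+O(h^\infty),\tag{3.2}$$

$$\nu(Z)\le(1+o(1))\int_{\kappa Z^+}e^{-\Gamma\,\tau\circ\kappa^{-1}}d\nu+O(h^\infty).\tag{3.3}$$

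### C. Overlap of the two states

Fix $\lambda'>\lambda$ and $0<\delta'<\delta$, and put $T=(\delta'/\lambda')\ln\Omega$. Choose time-reversal symmetric open neighborhoods $\mathcal U_0\subset\mathcal U_1$ of $\Lambda$ such that $\overline{\mathcal U}_1$ and $\kappa^{\pm1}\overline{\mathcal U}_1$ lie in $\mathcal U$.

A *chain* is a sequence $\rho_{i+1}=\kappa\tilde\rho_i$ with $|\tilde\rho_i-\rho_i|<h^\delta$. Its duration is $\sum_i\tau(\tilde\rho_i)$. Backward chains use $\kappa^{-1}$.

For some fixed $m$ we have $\|D\kappa^m\|<e^{\lambda'\tau_m}$ on $\Lambda$, and hence near $\overline{\mathcal U}$ if $\mathcal U$ is small. Consider an orbit that stays in $\mathcal U_1$ for a time at most $T$. Adding up the jumps in blocks of $m$ steps shows that any chain with the same starting point follows this orbit within $O(h^\delta Te^{\lambda'T})$. This distance is at most a positive power of $h$. By time reversal the same holds backward.

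*Rays with a short past carry negligible weight.* There is an $n_0$ with the following property: a point of $\overline{\mathcal U}\setminus\mathcal U_1$ whose next $n_0$ iterates lie in $\mathcal U_1$ is at distance at least $1/n_0$ from $\Lambda_+$. Otherwise a limit point would belong to $\Lambda_+\cap\Lambda_-$ but not to $\mathcal U_1$. We take $\mathcal U_0$ so small that its first $n_0$ backward iterates lie in $\mathcal U_1$.

Let $Z_n\subset\mathcal U_0$ consist of the points whose backward orbit first leaves $\mathcal U_1$ at step $n$, and does so within time $T$. Then $n_0<n\le C\ln\Omega$. Every backward chain of $n$ steps from $Z_n$ ends at distance at least $1/2n_0$ from $\Lambda_+$. Applying Eq. (3.2) $n$ times and then fact (b), we find $\nu(Z_n)\le C^nO(h^\infty)$, which is negligible.

Every point outside $\mathcal U_0$ is at distance at least $c$ from $\Lambda_+$ or from $\Lambda_-$. Let $\mathcal N$ be the union of the sets $Z_n$ and of the points at distance at least $c$ from $\Lambda_+$. Then $\nu(\mathcal N)$ is negligible. Phase space is covered by $\mathcal N$, its time reverse, and the symmetric set $Z_*$ of points whose orbit stays in $\mathcal U_1$ for time $T$ in both directions.

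*Rays with a long future carry little weight.* For $\rho\in\mathcal U$, let $\sigma(\rho)$ be the infimum of the durations of chains from $\rho$ to the complement of $\mathcal U$, capped at $T$. Put $\sigma=0$ outside $\mathcal U$. Whenever $\rho\in\mathcal U$ and $|\tilde\rho-\rho|<h^\delta$, we have

$$\sigma(\rho)\le\tau(\tilde\rho)+\sigma(\kappa\tilde\rho).\tag{3.4}$$

Fix $0<\eta<\Gamma_1$ and set $w=e^{(\Gamma-\eta)\sigma}$. We apply Eq. (3.3) to $Z=\{\rho\in\mathcal U:w>y\}$. By Eq. (3.4), $y<e^{(\Gamma-\eta)\tau\circ\kappa^{-1}}w$ on $\kappa Z^+$. Integration over $0<y<e^{\Gamma T}$ gives

$$\int_{\mathcal U}w\,d\nu\le(1+o(1))\,e^{-\eta\tau_{\min}}\int w\,d\nu+O(h^\infty).$$

The prefactor is bounded away from 1, and $w=1$ outside $\mathcal U$. Hence $\int w\,d\nu\le C$. Chains follow orbits, so $\sigma\ge T-C$ on $Z_*$. Therefore

$$\nu(Z_*)\le Ce^{-(\Gamma-\eta)T}.\tag{3.5}$$

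*Conclusion.* The integral in Eq. (2.1) is the matrix element $\langle\bar\mu',(x\cdot n)\mu\rangle$. Up to a negligible error, it is the phase-space integral of a bounded symbol times the coherent-state amplitudes of $\mu$ and $\bar\mu'$. The Husimi measure of $\bar\mu'$ is the time reverse of that of $\mu'$.

We apply the Cauchy–Schwarz inequality on each of the three sets that cover phase space. Only $Z_*$ contributes more than a negligible amount, so

$$\left|\oint(x\cdot n)\mu\mu'\right|\le Ce^{-(\Gamma-\eta)T}\|\mu\|\,\|\mu'\|.$$

Lemma 1 and fact (a) now give $K\ge c\,\Omega^{2\delta'(\Gamma-\eta)/\lambda'}$. Taking $\delta'$ close to $1/2$, $\lambda'$ close to $\lambda$, and $\eta$ small proves Theorem 1. ∎

### D. Petermann factor of the lasing mode

The lasing mode is the pole with the smallest $\Gamma$ in the amplification window. The following corollary covers it whenever the window contains a pole with $\Gamma\le\Gamma_2$.

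**Corollary 1.** *In each case below, the bound holds for any fixed $\Gamma_2$ and all poles with $\Gamma\le\Gamma_2$ and sufficiently large $\Omega$.*

*(i) Let $O\subset\mathbb R^2$ consist of two or more disjoint smooth strictly convex bodies, none of which meets the convex hull of two others. Then $K\ge\Omega^\beta$, with $\beta>0$ depending only on $O$.*

*(ii) Let $O\subset\mathbb R^3$ consist of three balls of small radius $r$, centered at the corners of an equilateral triangle of side 1. Then $K\ge\Omega^{2-C/\ln(1/r)}$, with $C$ independent of $r$.*

*Proof.* In both cases a trapped grazing ray would contain a straight segment meeting three bodies, which is excluded.

For (i), Vacossin [8, Theorem A] proved that all poles with large $\Omega$ have $\Gamma\ge\Gamma_1$ for some $\Gamma_1>0$. Take $\beta=\Gamma_1/2\lambda$.

For (ii), a flight lasts $1+O(r)$ and stretches both unstable directions by factors between $c/r$ and $C/r$. We may thus take $\lambda=\ln(1/r)+C$. Ikawa [7] proved that only finitely many poles have $\Gamma/2\le s-1$ if $\sum_p\ell_pJ_p^{-1/2}e^{s\ell_p}<\infty$. The sum runs over primitive periodic rays, with length $\ell_p$ and unstable Jacobian $J_p$. There are at most $3^n$ such rays with $n$ flights, and each has $J_p^{-1/2}\le(Cr)^n$. The sum therefore converges for $s=\ln(1/r)-C$. This gives $\Gamma/\lambda\ge2-C/\ln(1/r)$. ∎

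In case (ii), some strip is known to contain infinitely many poles [21]. Since $N\propto\Omega^2$, their Petermann factors eventually exceed $N^{1-\varepsilon}$ if $r$ is small enough. The law $K\propto\sqrt N$ is thus not universal in the short-wavelength limit at fixed geometry.

## IV. DISTRIBUTED LOSS

We turn to the cavity of Sec. II B. Let $M$ be the number of modes with $\omega\le\Omega_j\le2\omega$, and let $F_\omega(K)$ be the fraction of them with $K_j\le K$. Rays follow the geodesic flow $\phi^t$ on the unit cotangent bundle $S^*X$. The symbols $\mathbb P$ and $\mathbb E$ refer to its normalized Liouville measure.

### A. The ray formula as a lower bound

With a uniform gain $\gamma$, the intensity along a ray is

$$I_t=\exp\int_0^t(\gamma-a\circ\phi^s)\,ds.$$

We define

$$W_\pm=\frac1T\int_0^TI_t^{\pm1}dt,\qquad\mathcal K_{T,\gamma}=W_+W_-,\qquad\mathcal K_T=\min_\gamma\mathcal K_{T,\gamma}.\tag{4.1}$$

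Take one round trip at threshold in a one-dimensional resonator with mirror reflectivity $R$. The product $W_+W_-$ is then the familiar Petermann factor $(1-R)^2/(R\ln^2R)$ [15]. In general there is the following inequality.

**Theorem 2.** *For any $X$ and $a$ there is a $c_0>0$ with the following property. If $0<\varepsilon\le1$, $2\le K\le\omega^{c_0}$, and $1\le T\le c_0\ln\omega$, then*

$$F_\omega(K)\le C_\varepsilon\,\mathbb P\left(\mathcal K_T\le256K^{1+\varepsilon}\right)+C_\varepsilon\,\omega^{-1/5}.\tag{4.2}$$

The proof uses three estimates, derived in Appendix B. Let $\Pi$ project onto the eigenfunctions of $P$ with eigenvalue in $[\omega-\sqrt\omega,\,2\omega+\sqrt\omega]$, in the first component of Eq. (2.2). To a function $b$ on $S^*X$ we associate $\hat b=\Pi\operatorname{Op}(b)\Pi$, where $\operatorname{Op}$ is a positivity-preserving quantization. We write $|b|$ for the $C^r$ norm of $b$, with $r$ large and fixed.

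First, for any unit right or left eigenvector $w$ in the window,

$$\|w-\Pi w\|\le C\omega^{-1/2},\qquad\|(\hat b\,\hat b'-\widehat{bb'})w\|\le C\omega^{-1/2}|b||b'|.\tag{4.3}$$

Second, for bounded $\gamma$ and $t\ge0$,

$$\begin{aligned}\langle u_j,\hat I_tu_j\rangle&=e^{(\gamma-\Gamma_j)t}+O(\omega^{-1/2}e^{Ct}),\\ \langle v_j,\widehat{1/I_t}\,v_j\rangle&=K_j\left[e^{-(\gamma-\Gamma_j)t}+O(\omega^{-1/2}e^{Ct})\right].\end{aligned}\tag{4.4}$$

Third, $\operatorname{rank}\Pi=M[1+O(\omega^{-1/2})]$. For $b\ge0$, the number $n(b,y)$ of eigenvalues of $\hat b$ on $\operatorname{Ran}\Pi$ that do not exceed $y>0$ satisfies

$$\mathbb P(b\le y/2)-\mathcal E\le\frac{n(b,y)}M\le\mathbb P(b\le2y)+\mathcal E,\tag{4.5}$$

where $\mathcal E=C\omega^{-1/2}(1+|b|/y)^{r+1}$.

In every application below, the errors are at most $C\omega^{-1/2}(Ke^T)^C$. We fix $c_0$ so small that they are $O(\omega^{-1/4})$ and that $Ke^T\le\omega^{1/8}$. We may assume that $\omega$ is large.

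*Proof of Theorem 2.* Group the modes with $K_j\le K$ according to the multiple $\gamma$ of $\varepsilon\ln K/T$ that is nearest to $\Gamma_j$. There are at most $C_\varepsilon T$ groups, and $0\le\gamma\le4\max a$.

For one group of $m$ modes, put $b_\pm=W_\pm^{1/2}$ and $b_0=\mathcal K_{T,\gamma}^{-1/2}$, so that $b_-b_0b_+=1$. Equations (4.3) and (4.4) give

$$\|\hat b_+u_j\|^2\le2K^{\varepsilon/2},\qquad\|\hat b_-v_j\|^2\le2K^{1+\varepsilon/2},\qquad u_j=\hat b_-\hat b_0\hat b_+u_j+e_j,$$

with $\sqrt K\,\|e_j\|=O(\omega^{-1/4})$.

Let $Q$ be the spectral projector of $\hat b_0$ for eigenvalues above $y=\frac18K^{-(1+\varepsilon)/2}$. We apply Lemma 2 with

$$\Phi=\hat b_-\hat b_0Q\hat b_+,\qquad A=\hat b_-,\qquad w_j=\hat b_0(\Pi-Q)\hat b_+u_j.$$

Then $\zeta\le\frac14+o(1)$, so $m\le2\operatorname{rank}Q$. By Eq. (4.5),

$$\frac mM\le2\,\mathbb P\left(\mathcal K_{T,\gamma}\le256K^{1+\varepsilon}\right)+O(\omega^{-1/4}).\tag{4.6}$$

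It remains to sum over $\gamma$. The Cauchy–Schwarz inequality, applied to $W_+(\gamma)W_-(\gamma')$ and to $W_+(\gamma')W_-(\gamma)$, gives

$$\mathcal K_{T,\gamma}\,\mathcal K_{T,\gamma'}\ge\left(\frac{\sinh x}{x}\right)^4,\qquad x=\frac{(\gamma-\gamma')T}{4}.$$

If a ray belongs to the events in Eq. (4.6) for both $\gamma$ and $\gamma'$, it follows that $|\gamma-\gamma'|T\le C\ln K$. Each ray thus belongs to at most $C/\varepsilon$ of these events. Summation gives Eq. (4.2). ∎

### B. Distribution of the Petermann factor

Let $\bar a=\mathbb Ea$. The fluctuating part of the logarithmic intensity is

$$\Sigma_t=\int_0^t(\bar a-a\circ\phi^s)\,ds.$$

**Corollary 2.** *Suppose that the geodesic flow is ergodic and that the family $\Sigma_t$, $t>0$, is not bounded in probability. Then $F_\omega(K)\to0$ as $\omega\to\infty$, for every fixed $K$.*

*Proof.* Appendix C shows that $\mathcal K_T\to\infty$ almost everywhere. Let $\omega\to\infty$ and then $T\to\infty$ in Eq. (4.2). ∎

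For uniformly chaotic dynamics the divergence is quantitative.

**Theorem 3.** *Suppose that the geodesic flow is Anosov, as it is for negative curvature, and that $a$ is not constant. There are $c,C,s_0,\beta>0$ such that the following hold.*

*(i) For all large $\omega$ and all $K\ge2$,*

$$F_\omega(K)\le C\exp\left(-\frac{c\ln\omega}{\ln^2K}\right).\tag{4.7}$$

*(ii) For each $0<s\le s_0$ and all sufficiently large $\omega$,*

$$1-F_\omega(\omega^s)\ge\omega^{-Cs^2}.\tag{4.8}$$

*(iii) For all large $\omega$, the mean over the modes in the window satisfies*

$$\langle K\rangle=\frac1M\sum_jK_j\ge\omega^\beta.\tag{4.9}$$

We use two classical facts about Anosov flows.

* The process $\Sigma_{\ell t}/\sqrt\ell$ converges in law, as $\ell\to\infty$, to a Brownian motion with variance $\sigma^2t$ [22]. One has $\sigma=0$ only if $a-\bar a$ integrates to zero over every closed geodesic, and this forces $a=\bar a$ [23]. Hence $\sigma>0$.
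* For small $y>0$ one has $\mathbb P(\Sigma_t\ge yt)=e^{-t\mathcal I(y)+o(t)}$, where $\mathcal I$ is analytic and $\mathcal I(y)=y^2/2\sigma^2+O(y^3)$ [24].

*Proof of (i).* Appendix C derives from the first fact that

$$\mathbb P(\mathcal K_T\le e^L)\le Ce^{-cT/L^2}\qquad(L\ge1).\tag{4.10}$$

Insert this into Eq. (4.2) with $T=c_0\ln\omega$ and $\varepsilon=1$. For $K>\omega^{c_0}$, Eq. (4.7) is trivial if $C$ is large. ∎

Modes with bounded $K$ are therefore rare by a power of $\omega$. Moreover, all but a fraction $Ce^{-c/s^2}$ of the modes have $\ln K_j>s\sqrt{\ln\omega}$.

### C. Mean Petermann factor

To prove (ii), we show that the modes with moderate $K$ cannot fill the window. Most of them must avoid a set of rays with exceptionally high gain, which leaves too few dimensions for all $M$ modes.

Fix a small $x>0$ and put

$$T=c_0\ln\omega,\qquad t=T/100,\qquad L=xt,\qquad K=e^{2L}=\omega^s,$$

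so that $s=c_0x/50$. Take $\gamma=\bar a$, so that $I_t=e^{\Sigma_t}$. The modes with $K_j\le K$ have $\|v_j\|\le e^L$. We split them into two groups.

*The $m_1$ modes with $\bar a-\Gamma_j\le x$.* Let $Q$ be the spectral projector of $\hat I_t$ for eigenvalues above $e^{7L}$. By Eq. (4.4), $\langle u_j,\hat I_tu_j\rangle\le2e^L$. Since $\hat I_t\ge0$, this implies $\|Qu_j\|^2\le2e^{-6L}$. Lemma 2 with $\Phi=\Pi-Q$, $A=1$, and $w_j=Qu_j$ has $\zeta\le2e^{-2L}$. With Eq. (4.5) we obtain

$$\frac{m_1}M\le1-\mathbb P(\Sigma_t>7L+\ln2)+3e^{-2L}.\tag{4.11}$$

*The $m_2$ modes with $\bar a-\Gamma_j>x$.* Let $Q'$ be the spectral projector of $\widehat{1/I_T}$ for eigenvalues above $e^{-95L}$. Now $\langle v_j,\widehat{1/I_T}\,v_j\rangle\le2e^{-98L}$, so $\|Q'v_j\|^2\le2e^{-3L}$. Lemma 2 with $\Phi=\Pi-Q'$, $A=Q'$, and $w_j=u_j$ has $\zeta\le1/2$. Hence

$$\frac{m_2}M\le2\,\mathbb P(\Sigma_T\ge95L-\ln2)+e^{-2L}.\tag{4.12}$$

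Adding the two bounds gives

$$1-F_\omega(K)\ge e^{-t\mathcal I(7x)+o(t)}-e^{-100t\,\mathcal I(0.95x)+o(t)}-4e^{-2xt}.$$

For small $x$, the three decay rates are asymptotically $49x^2/2\sigma^2$, $90.25x^2/2\sigma^2$, and $2x$. The first term therefore dominates, which proves Eq. (4.8).

It follows that $\langle K\rangle\ge\omega^{s-Cs^2}$. The exponent is positive for small $s$, which proves (iii). ∎

## V. DISCUSSION

The large Petermann factors found in Ref. [2] do not depend on the random-matrix hypothesis. Under the assumptions stated above, they follow from the wave equation in an individual cavity.

With transparent openings, the bound holds pole by pole. Its exponent $\Gamma/\lambda$ agrees with the exact result for a one-dimensional barrier top [14]. It involves the Ehrenfest time, which is absent from the random-matrix model, and it can exceed the random-matrix exponent.

With distributed loss and Anosov dynamics, any non-constant smooth loss produces a power-law lower bound on the mean, however weak the loss is. It also follows that the modes never form a Schauder basis of the energy space, in any order. A basis would require $\|u_j\|\,\|v_j\|$ to be bounded.

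Several questions remain open. We have proved only lower bounds, and we do not show that the exponents $\beta$ reach the value corresponding to $\sqrt N$. Theorem 1 excludes trapped grazing rays, which may well occur at the rim of a very small opening. Theorem 3 concerns almost all modes and their mean, and does not decide whether the lasing mode is an exception. For a typical mode it gives $\ln K\gtrsim\sqrt{\ln N}$, whereas random-matrix theory suggests $\ln K\simeq\ln N$.

## APPENDIX A: RESONANT STATES AT SHORT WAVELENGTH

We prove facts (a) and (b) of Sec. III B. Let $O$ lie in the ball of radius $R$, and let $\|\mu\|=1$. In terms of the outgoing Green function $G_z$,

$$\psi(x)=-z\oint G_z(x-y)\mu(y)\,dy,\qquad f(\theta)=c_d\,z^{(d-1)/2}\oint e^{-iz\theta\cdot y}\mu(y)\,dy.$$

In particular, the local norms of $\psi$ are polynomially bounded in $\Omega$.

The integral of $e^{iz\theta\cdot(x-y)}$ over directions $\theta$ is a Bessel function. Its two stationary points produce the asymptotic series of the outgoing and the incoming Hankel function. Let $\chi$ be smooth, equal to 1 on $[3/4,1]$ and to 0 on $[-1,1/2]$. For $x$ in the shell $10R\le|x|\le20R$ and $|y|\le R$, the factor $\chi(\theta\cdot x/|x|)$ selects the outgoing stationary point. On the shell we therefore have

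$$\psi(x)=c_d'\,z^{(d-1)/2}\int e^{iz\theta\cdot x}\chi(\theta\cdot x/|x|)f(\theta)\,d\theta+O(h^\infty),\tag{A1}$$

with all derivatives.

*Proof of (a).* Equation (A1) and Plancherel's theorem in $d-1$ variables bound the $L^2$ norms of $\psi$ and $h\nabla\psi$ on the shell by $C\|f\|+O(h^\infty)$. Let $\chi_1\ge0$ equal 1 for $|x|\le10R$ and vanish for $|x|\ge20R$. Then

$$\int\chi_1\left(|\nabla\psi|^2-z^2|\psi|^2\right)=-\int\bar\psi\,\nabla\chi_1\cdot\nabla\psi.$$

Since $-\operatorname{Im}z^2=\Omega\Gamma\ge\Omega\Gamma_1$, the imaginary part extends the bound on $\psi$ to $|x|\le10R$. The real part then extends the bound on $h\nabla\psi$.

Rellich's identity, with a compactly supported vector field equal to $n$ on $\partial O$, bounds $\|\mu\|$ by a constant times these two norms. Hence $1\le C\|f\|+O(h^\infty)$. ∎

*Proof of (b).* Suppose that (b) fails. Along some sequence of states, $\nu$ then has mass at least $\Omega_j^{-A}$ outside a fixed neighborhood of $\Lambda_+$, for some fixed $A$. Pass to a subsequence with $\Omega_{j+1}\ge2\Omega_j$. The distribution $E=\sum_je^{-iz_jt}\psi_j$ solves the wave equation with Dirichlet condition.

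By the theorem of Melrose and Sjöstrand [18], the wave front set of $E$ up to the boundary is a union of complete generalized rays. It contains the wave front set of $\partial_nE|_{\partial O}$. By Eq. (A1), none of these rays crosses the shell inward. The wave front set of $\partial_nE|_{\partial O}$ therefore lies over $\Lambda_+$.

Take $\chi_2\in C_c^\infty(\mathbb R)$ with integral 1. The separation of the frequencies gives

$$\int\chi_2(t)\,e^{iz_jt}\,\partial_nE\,dt=z_j\mu_j+O(\Omega_j^{-\infty}).$$

Thus $\mu_j$ is microlocally negligible away from $\Lambda_+$, which is a contradiction. ∎

## APPENDIX B: DERIVATION OF EQS. (4.3)–(4.5)

We use a Friedrichs quantization of order zero, with $\operatorname{Op}(1)=1$ and $\operatorname{Op}(b)\ge0$ for $b\ge0$. Let $\dot b$ be the derivative of $b$ along the flow. The symbol calculus and the local Weyl law [25] give

$$\|[\operatorname{Op}(b)\operatorname{Op}(b')-\operatorname{Op}(bb')](1+P)\|\le C|b||b'|,\tag{B1}$$

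$$\|\{i[P,\operatorname{Op}(b)]-\operatorname{Op}(\dot b)\}(1+P)\|\le C|b|,\tag{B2}$$

$$\operatorname{tr}\hat b=M\,\mathbb Eb+O(M\omega^{-1/2}|b|).\tag{B3}$$

Multiplication by $a$ differs from $\operatorname{Op}(a)$ by an operator of order $-1$. Equation (B3) also uses the Weyl law of Markus–Matsaev and Sjöstrand [9]: the counting functions of the positive $\Omega_j$ and of the eigenvalues of $P$ differ by $O(\omega^{d-1})$. A finite $C^r$ norm suffices in all three estimates, by the uniform boundedness principle.

*Equation (4.3).* For a unit eigenvector $w=(w^+,w^-)$, the eigenvalue equation gives $(P-\Omega_j)w^+=O(1)$ and $(P+\Omega_j)w^-=O(1)$. Hence $w^-$ and $(1+P)^{-1}w^+$ are $O(1/\omega)$.

By Eq. (B2), $(P-\Omega_j)\operatorname{Op}(b)w^+=O(|b|)$. It follows that

$$(1-\Pi)\operatorname{Op}(b)w^+=O(\omega^{-1/2}|b|).$$

The projectors can thus be removed at this cost, and Eq. (B1) gives Eq. (4.3).

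*Equation (4.4).* A right eigenvector obeys $Pu^+=[\Omega_j+\frac i2(a-\Gamma_j)]u^++O(1/\omega)$. Inserting this into the expectation value of $i[P,\operatorname{Op}(b)]$ gives

$$\left\langle u^+,\operatorname{Op}\!\left(\dot b+(\Gamma_j-a)b\right)u^+\right\rangle=O(|b|/\omega).$$

For $\gamma=\Gamma_j$ we have $\partial_tI_t=\dot I_t+(\Gamma_j-a)I_t$ and $|I_t|\le Ce^{Ct}$. Integration over $t$ gives the first relation in Eq. (4.4) for this $\gamma$. Other values of $\gamma$ only contribute the factor $e^{(\gamma-\Gamma_j)t}$.

A left eigenvector obeys the same equation with the signs of $a$ and $\Gamma_j$ reversed. This gives the second relation.

*Equation (4.5).* The proof of Eq. (4.3) also applies to eigenfunctions of $P$ with eigenvalue in $[\omega,2\omega]$. Only $O(M\omega^{-1/2})$ further eigenfunctions lie in $\operatorname{Ran}\Pi$. Summation over this basis gives

$$\|\hat b\,\hat b'-\widehat{bb'}\|_1\le CM\omega^{-1/2}|b||b'|.$$

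Differentiate $e^{-is\hat b}\,\widehat{e^{isb}}$ with respect to $s$, and apply the last bound with $b'=e^{isb}$. Together with Eq. (B3), this gives

$$\left|M^{-1}\operatorname{tr}e^{is\hat b}-\mathbb E\,e^{isb}\right|\le C\omega^{-1/2}(1+|s||b|)^{r+1},$$

where the trace is over $\operatorname{Ran}\Pi$. Fourier inversion then yields $M^{-1}\operatorname{tr}\chi(\hat b/y)=\mathbb E\chi(b/y)+O(\mathcal E)$ for any fixed $\chi\in C_c^\infty(\mathbb R)$. Choosing $\chi$ above and below the indicator function of $[0,1]$ on the half-line $[0,\infty)$ proves Eq. (4.5). ∎

## APPENDIX C: STATISTICS OF THE RAY FORMULA

Suppose that $\mathcal K_{T,\gamma}(\rho)\le e^L$, and put

$$Y(t)=\ln(I_t/W_+)=\Sigma_t+(\gamma-\bar a)t+\text{const}.$$

The time averages of $e^Y$ and $e^{-Y}$ are both at most $e^L$. By Markov's inequality, for any $0<p<1$,

$$|Y(t)|\le L+\ln(1/p)\quad\text{outside a fraction }2p\text{ of }[0,T].\tag{C1}$$

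### 1. Ergodic flow

Take a point $\rho$ at which Birkhoff's theorem holds for $a$ and for the sets $\{|\Sigma_\ell|>y\}$ with rational $\ell$ and $y$. Suppose that $\mathcal K_T(\rho)\le e^L$ along a sequence $T\to\infty$.

For $p<1/8$, Eq. (C1) bounds $Y$ at some time in the first quarter of $[0,T]$ and at some time in the last quarter. Since $\Sigma_t=o(T)$ on $[0,T]$, the minimizing $\gamma$ tends to $\bar a$. For fixed $\ell$ we then have $\Sigma_\ell(\phi^t\rho)=Y(t+\ell)-Y(t)+o(1)$.

Birkhoff's theorem and Eq. (C1) now give

$$\mathbb P\left(|\Sigma_\ell|>2L+2\ln(1/p)+1\right)\le4p$$

for all rational $\ell$, and by continuity for all $\ell$. This says that $\Sigma_\ell$ is bounded in probability. Under the hypothesis of Corollary 2, it follows that $\mathcal K_T\to\infty$ almost everywhere.

### 2. Anosov flow

We prove Eq. (4.10). Put $\ell=AL^2$, with a large constant $A$ to be chosen, and $n=\lfloor T/2\ell\rfloor-1$. If $n<1$, the bound is trivial. Otherwise $2\ell n\ge T/3$.

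The second difference $D=\Sigma_{2\ell}-2\Sigma_\ell$ eliminates $\gamma$:

$$D(\phi^t\rho)=Y(t+2\ell)-2Y(t+\ell)+Y(t).$$

Let $G=\{|D|\le24L\}$. Equation (C1) with $p=1/72$ shows that $\phi^t\rho\in G$ for at least three quarters of the times $t\in[0,2\ell n]$. Hence, for at least half of the offsets $s\in[0,2\ell)$, at least half of the points $\phi^{s+2\ell i}\rho$, $0\le i<n$, lie in $G$. By invariance of the measure,

$$\mathbb P(\mathcal K_T\le e^L)\le2\,\mathbb P\left(\phi^{2\ell i}\rho\in G\text{ for at least }n/2\text{ indices }i<n\right).\tag{C2}$$

Let $\mathcal B_t(\rho,\epsilon)$ be the set of points whose orbit stays within a small fixed distance $\epsilon$ of the orbit of $\rho$ during $[0,t]$. By the volume lemma [26], its measure is comparable to $1/J_t(\rho)$, where $J_t$ is the unstable Jacobian. By bounded distortion, $\ln J_t$ and all $\Sigma_s$ with $s\le t$ vary by at most $C$ on this set. The constants do not depend on $t$.

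Choose maximal $(2\ell,\epsilon)$-separated subsets $E\subset G$ and $E'\subset S^*X$. The sets $\mathcal B_{2\ell}(\cdot,\epsilon/2)$ around the points of either subset are disjoint. Therefore

$$\sum_E\frac1{J_{2\ell}}\le Cp_0,\qquad\sum_{E'}\frac1{J_{2\ell}}\le C,\qquad p_0=\mathbb P(|D|\le24L+C).$$

The event on the right of Eq. (C2) is covered by cells $\bigcap_{i<n}\phi^{-2\ell i}\mathcal B_{2\ell}(\rho_i,\epsilon)$. Here at least half of the $\rho_i$ lie in $E$ and the others lie in $E'$. A nonempty cell is contained in $\mathcal B_{2\ell n}(\rho,2\epsilon)$ for any of its points $\rho$. Its measure is thus at most $C^n\prod_i1/J_{2\ell}(\rho_i)$.

Summing over the cells and over the at most $2^n$ choices of indices gives

$$\mathbb P(\mathcal K_T\le e^L)\le2\left(C\sqrt{p_0}\right)^n,$$

with $C$ independent of $A$ and $L$.

Finally, $D/\sqrt\ell$ converges in law to a Gaussian of variance $2\sigma^2>0$. Since $\ell\ge A$ and $(24L+C)/\sqrt\ell\le C/\sqrt A$, we have $p_0\to0$ as $A\to\infty$, uniformly in $L\ge1$. Choosing $A$ so that $C\sqrt{p_0}\le1/e$ proves Eq. (4.10). ∎
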